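# DETERMINISTIC FREQUENCY SUMMARIZATION OF TWO DATABASES BELOW THE LINEAR-SKETCH BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two servers hold frequency vectors $x,y\in\{0,\dots,M\}^n$, with $M$ at most polynomial in $n$. Every coordinate of $x-y$ must be estimated within $\epsilon\|x-y\|_1$, for all inputs simultaneously, where $1/n\le\epsilon\le1/5$. Linear sketches need $\Omega(\epsilon^{-2})$ bits when $n\ge\epsilon^{-2}$ and $M\ge3n^2$. We show that nonlinear summaries avoid this quadratic cost. If one server sends a summary to the other, the deterministic complexity is $\Theta(\epsilon^{-1}\log(2\epsilon n)\log M)$ bits, and an explicit polynomial-time protocol attains this up to polylogarithmic factors. If both send summaries to a third party, $\epsilon^{-8/5}\operatorname{polylog}n$ bits suffice. The results concern two databases, and the summaries are not mergeable.

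## BACKGROUND

Many monitoring tasks compare two tables of counts, such as the traffic at two routers or a database and an outdated replica. The tables may agree on almost all of their mass. A useful error bound must therefore scale with the size of their difference.

Linear sketches achieve this because common mass cancels when sketches are subtracted. Woodruff [20] and Nelson, Nguyen and Woodruff [17] give fast linear sketches that are correct on every input, including inputs chosen after seeing earlier answers. These have $O(\epsilon^{-2}\log n)$ rows. Randomized sketches, which are correct with high probability on each fixed input, need only $O(\epsilon^{-1}\log n)$ rows [4]. We ask whether correctness on every input really requires the additional communication.

## SUMMARY

For two databases it does not. The sender rounds its vector to a nearby center and transmits a short name for that center. The centers are arranged so that few are plausible to a receiver whose vector is close in $\ell_1$. A recursive sampling procedure finds such centers in deterministic polynomial time. Combining this procedure with an incoherent matrix allows a centralized server, holding neither database, to recover the difference from two subquadratic summaries.

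## DETAILED DESCRIPTION

### I. Application

Servers $S^1$ and $S^2$ hold databases $x,y\in\{0,\dots,M\}^n$. Put $z=x-y$. The *point query problem* is to output $z'$ with $\|z'-z\|_\infty\le\epsilon\|z\|_1$, for every pair of databases. We consider two models.

- In the **one-way model**, $S^1$ sends a summary to $S^2$, which outputs $z'$.
- In the **simultaneous model**, both send summaries to a centralized server, which outputs $z'$. This is the model of [20], applied to the difference of two databases.

For a sum of nonnegative databases, $O(1/\epsilon)$ counters per server suffice, as in Misra and Gries [16]. For a difference, the best deterministic bounds we know come from linear sketches [14, 17, 20]. These need $\Omega(\min\{n,\epsilon^{-2}\})$ rows, by an argument of Gluskin (see [17]). Ganguly [9] proved a quadratic space bound for all deterministic algorithms on unrestricted streams with deletions. Nonlinear algorithms are known to help for some problems on restricted streams [11, 12]. We know of no earlier deterministic protocol for the present problem that is subquadratic in $1/\epsilon$ and polylogarithmic in $n$ and $M$.

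### II. Results

Throughout, $n$ exceeds a sufficiently large constant, $M\ge2$, and $1/n\le\epsilon\le1/5$. The notation $\tilde O$ hides powers of $\log n$. The vector $z_{tail(k)}$ is $z$ with its $k$ largest entries in magnitude set to zero. For $3n^2\le M\le n^{O(1)}$, the bounds compare as follows.

| Summary | Model | Bits | Construction |
|---|---|---|---|
| Linear ([17, 20], Lemma 12) | either | $\tilde\Theta(\min\{n,\epsilon^{-2}\})$ | polynomial time |
| Theorem 3 | one-way | $\Theta(\epsilon^{-1}\log(2\epsilon n)\log M)$ | existential |
| Theorem 7 | one-way | $\tilde O(\epsilon^{-1})$ | explicit, polynomial time |
| Theorem 11 | simultaneous | $\tilde O(\epsilon^{-8/5})$ | polynomial time, after one random setup valid for all inputs |

Thus a deterministic one-way summary can be as small as a randomized Count-Min sketch. Theorem 7 also gives error $\epsilon\|z_{tail(k)}\|_1$ with $\tilde O(k+1/\epsilon)$ bits.

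Theorem 13 treats error $\epsilon\|z\|_p$ for every $p\ge1$. For $4n^2\le M\le n^{O(1)}$, the deterministic two-server complexity is $\tilde\Theta(\min\{n,n^{1-1/p}/\epsilon\})$, even with interaction. In particular, $\ell_2$ point query costs $\tilde\Theta(\sqrt n)$ bits for constant $\epsilon$, while linear sketches for all real inputs need $\Omega(n)$ rows (see [17]).

Several ingredients have earlier sources. Quantizing and then hashing is the method of Wyner and Ziv [21]. Davies et al. [5] use it for mean estimation, measuring distance and error in the same norm. Our random centers follow Erdős and Rogers [8]. The advantage of round cells over cubes is the theme of Kindler, O'Donnell, Rao and Wigderson [13], and related deterministic roundings appear in [7, 18]. Section IV adapts priority sampling [6], recursive resampling [15], and level-by-level repair from file synchronization [10]. The asymmetric messages of Section V were suggested by the set system of Adiprasito, Avvakumov and Karasev [1].

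### III. An Optimal One-Way Summary

We first remove the need to know the size of $z$. Let $r_0$ be the power of two in $[M,2M)$. The *scales* are $r_0/2,r_0/4,\dots,1/8$. A *reading* at scale $r$ is a vector $\zeta\in\mathbb R^n$. It is *correct* if every $z_i/r$ is within $2$ of $\zeta_i+16\mathbb Z$.

**Lemma 1:** Suppose a reading is given at each scale, and those at scales $r\ge E$ are correct, where $E\ge0$ is unknown. Then one can efficiently compute $z'$ with $\|z'-z\|_\infty\le40E$.

**Proof:** Start from the estimate $0$, whose error is at most $r_0$. Process the scales in decreasing order, moving coordinate $i$ to the nearest point of $r(\zeta_i+16\mathbb Z)$. Finally, round to integers.

A step moves each coordinate by at most $8r$. If the reading is correct and the previous error is at most $4r$, the new error is at most $2r$. Let $r^*$ be the smallest scale that is at least $E$, or $r_0$ if there is none. The error at stage $r^*$ is at most $2r^*$.

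If $r^*=1/8$, rounding gives $z$ exactly. Otherwise $r^*<2E$. The remaining steps add at most $8r^*$, and rounding at most doubles the error. ∎

For integers $k\ge0$ and $\kappa\ge1$, a *$(k,\kappa)$-scheme* assigns to each input $x$ a message and a vector $v(x)$ with $\|v(x)-x\|_\infty\le1$. The receiver must recover $v(x)$ exactly from the message and any $y$ satisfying $\|(x-y)_{tail(k)}\|_1\le\kappa$.

Apply such a scheme to $x/r$ at every scale, with $\kappa=\lceil40/\epsilon\rceil$. The decoded vector minus $y/r$ is a correct reading whenever $r\ge\|z_{tail(k)}\|_1/\kappa$. Lemma 1 then gives

$$\|z'-z\|_\infty\le\epsilon\|z_{tail(k)}\|_1. \tag{1}$$

The basic observation is geometric. A typical point of an $\ell_1$ ball of radius about $n/\log n$ has bounded coordinates. Yet increasing the radius by $\kappa$ multiplies the volume by only $n^{O(\kappa)}$.

**Lemma 2:** Every set of at most $2^{n(n+1)}$ inputs in $\mathbb R^n$ has a $(0,\kappa)$-scheme with messages of $O(\kappa\log(2+n/\kappa))$ bits.

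**Proof:** Put $\lambda=\ln(1+n/\kappa)$ and $R=n/\lambda$. Let $\xi$ be uniform in the $\ell_1$ ball of radius $R$, and let $\operatorname{int}(\xi)$ round each coordinate toward zero. Since $\Pr[|\xi_i|\ge t]=(1-t/R)_+^n\le e^{-\lambda t}$,

$$\mathbb E\|\operatorname{int}(\xi)\|_1\le n/(e^\lambda-1)=\kappa.$$

Hence the subset $Q$ on which $\|\operatorname{int}(\xi)\|_1\le2\kappa$ occupies at least half of the ball.

Choose centers by a Poisson process with an expected $\mu=4n^2$ points per ball of radius $R$. For a fixed input $x$, the set $x-Q$ contains no center with probability at most $e^{-\mu/2}$. The number of centers within $\ell_1$ distance $R+2\kappa$ of $x$ has mean

$$\mu'=\mu(1+2\kappa/R)^n\le\mu e^{2\kappa\lambda},$$

and exceeds $3\mu'$ with probability at most $e^{-\mu}$. By a union bound, fix centers for which neither event occurs for any input. Choose a center $c(x)\in x-Q$ for each input.

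Take $\mu$ independent random colorings of the centers with $\lceil6\mu'\rceil$ colors. In each, with probability at least $1/2$, the color of $c(x)$ is unique among the centers within $R+2\kappa$ of $x$. Another union bound fixes the colorings so that every input has such a coloring.

The message consists of the index of this coloring, the color of $c(x)$, and $\operatorname{int}(x-c(x))$. The last item has at most $2^{2\kappa}\binom{n+2\kappa}{2\kappa}$ values, so the length is as claimed.

The receiver examines the centers within $R+\kappa$ of $y$. They include $c(x)$, and all lie within $R+2\kappa$ of $x$. It therefore identifies $c(x)$ and outputs $v(x)=c(x)+\operatorname{int}(x-c(x))$. ∎

**Theorem 3:** For $2\le M\le2^n$, the deterministic one-way complexity of point query is $\Theta(\epsilon^{-1}\log(2\epsilon n)\log M)$ bits.

**Proof:** The upper bound follows from Lemma 2 and (1).

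For the lower bound, suppose $x$ and $\tilde x$ have the same message. A receiver holding $\tilde x$ must output $0$ on that message, so

$$\|x-\tilde x\|_\infty\le\epsilon\|x-\tilde x\|_1. \tag{2}$$

Let $h=\lceil1/(4\epsilon)\rceil-1$. Consider the databases $\sum_j4^j\mathbf 1_{F_j}$, where $0\le j<\lfloor\log_4(3M+1)\rfloor$ and each $F_j\subseteq[n]$ has size $h$. If $j$ is the largest index at which two choices differ, their difference has $\ell_\infty$ norm above $\frac23 4^j$ and $\ell_1$ norm at most $\frac83h4^j$. This violates (2). There are therefore $\binom nh^{\Omega(\log M)}$ distinct messages. ∎

### IV. Implementation in Polynomial Time

Lemma 2 searches exponentially many centers. We now construct centers on dyadic intervals, keeping polynomially many candidates on each. A polynomial-size list tolerates only a small change in the input. The few intervals with larger changes are repaired by an error-correcting code.

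Call a vector *short* if its dimension and the numerators and denominators of its entries are $n^{O(1)}$. The *$s$-syndrome* of a short integer vector $a$ consists of the sums $\sum_ia_ii^j$, for $0\le j<2s$, modulo a fixed sufficiently large prime of size $n^{O(1)}$. It is additive and has $O(s\log n)$ bits. Reed–Solomon decoding recovers $a$ in polynomial time from its $s$-syndrome and any guess that is wrong in at most $s$ positions.

By padding, assume that the dimension is $n=2^L$. The dyadic intervals form a binary tree. Set

$$\sigma=\frac L{\ln L},\qquad g(t)=e^{|t|/\sigma},\qquad \omega(t)=\frac{e^{-g(t)}}{c_0\sigma},\qquad \Delta=\sigma\ln(54\ln n),$$

where $c_0=0.438\ldots$ makes $\omega$ a probability density. Then $c_1=\int\omega e^{g/2}=2.55\ldots$, and $\omega e^{g/2}\le1$. Also $\Delta=O(\log n)$. Let $\delta$ be the largest power of two at most $e^{-3\Delta}n^{-6}$. Let $P=n^{O(1)}$ be a prime, taken sufficiently large below.

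Each height $h\ge1$ has a *seed* $(\rho,\alpha,\beta)\in\mathbb F_P^3$. For a node $I$ of that height and $v\in(\delta\mathbb Z)^I$, define

$$f(v)=\sum_{i\in I}(v_i/\delta)\rho^i\bmod P,\qquad U(v)=\frac{1+((\alpha f(v)+\beta)\bmod P)}P.$$

Relative to $x$, give $v$ a position $t$, a weight $w$ and a load $\Phi$. At a leaf $i$,

$$t=v_i-x_i,\qquad w=\delta\omega(t),\qquad \Phi=e^{g(t)/2}.$$

At an inner node, with subscripts $0,1$ referring to the two halves of $v$,

$$t=\ln\frac{w_0w_1}{\delta U(v)},\qquad w=\delta e^t\omega(t),\qquad \Phi=(\Phi_0+\Phi_1)e^{g(t)/2}.$$

Writing $t_J$ for the position of the restriction $v_J$, we have

$$\Phi=\sum_{i\in I}\exp\Big(\frac12\sum_{J:\ i\in J\subseteq I}g(t_J)\Big). \tag{3}$$

Call $v$ *$c$-light for $x$* if $\Phi\le n^c$. Its restrictions to descendant nodes are then also $c$-light. A $27$-light vector has $|t_J|\le\Delta$ at every node $J\subseteq I$. In particular, $\|v-x_I\|_\infty\le\Delta$, and

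$$w_{\min}:=\delta e^{-\Delta}n^{-54}/\sigma\ \le\ w\ \le\ \delta e^\Delta. \tag{4}$$

Put $N_0=\lceil2/w_{\min}\rceil=n^{O(1)}$ and $\gamma=L^{-37}$.

**Lemma 4:** Fix any seeds and $c\le13$. If $v\in(\delta\mathbb Z)^I$ is $c$-light for $x$ and $\|x_I-y_I\|_1\le\gamma$, then $v$ is $2c$-light for $y$.

**Proof:** Move from $x$ to $y$ along a segment in unit time. As long as no position has moved by more than $\sigma\ln2$, each $g(t_J)$ has at most doubled. By (3), the load is then at most $n^{2c}$.

At every node, $|d\ln w/dt|\le1+g(t)/\sigma$. During this period the chain rule bounds the speed of $t_J$, almost everywhere, by

$$\sum_{i\in J}|x_i-y_i|\prod_{J':\ i\in J'\subsetneq J}\Big(1+\frac{g(t_{J'})}\sigma\Big)\le\gamma\exp\Big(\frac{4c\ln n}\sigma\Big)\le\gamma L^{52\ln2}\le1.$$

Since $1<\sigma\ln2$, no position ever moves by $\sigma\ln2$. ∎

**Lemma 5:** Given a short vector $x$, one can find in deterministic polynomial time seeds and lists $\mathcal A_I$, one per node, such that:

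1. $\mathcal A_I$ contains every $26$-light vector on $I$, and only $27$-light vectors;
2. $|\mathcal A_I|\le N_0$, and $f$ is injective on $\mathcal A_I$ at inner nodes;
3. the root list contains a $6$-light vector, which the algorithm identifies.

**Proof:** Let $Z_I$ and $Y_I$ be the sums of $w$ and $w\Phi$ over $\mathcal A_I$. We proceed upward, maintaining

$$|Z_I-Z_{I_0}Z_{I_1}|\le n^{-2},\qquad\sum_{I\text{ of height }h}Y_I\le16^{h+1}n. \tag{5}$$

Here $I_0,I_1$ are the children of $I$. At a leaf, the product is replaced by $1$. The first inequality gives $|\ln Z_I|\le2(2|I|-1)n^{-2}$ by induction. Thus $0.9\le Z_I\le1.1$, and (4) gives $|\mathcal A_I|\le N_0$.

At a leaf, summing over the whole grid gives $\sum w=1\pm2\delta$ and $\sum w\Phi\le c_1+2\delta\le3$. Points that are not $26$-light carry weight at most $3n^{-26}$. So (5) holds at height zero.

At height $h\ge1$, the candidates on $I$ are the pairs in $\mathcal A_{I_0}\times\mathcal A_{I_1}$. They include every $26$-light vector. If $P>2\Delta/\delta$, two distinct candidates have the same value of $f$ for at most $n$ choices of $\rho$. For $P>n^2N_0^4$, we can therefore fix $\rho$ so that $f$ is injective on the candidates of every node of this height. With $(\alpha,\beta)$ uniform, the values $U$ on each node are pairwise independent.

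Suppose first that $U$ is uniform on $(0,1]$. By (4), $\ln(w_0w_1/\delta)\le-\Delta$, so the range of $t$ contains $[-\Delta,\Delta]$. For any bounded $F$ vanishing outside this interval,

$$\mathbb E[wF(t)]=w_0w_1\int_0^1\omega(t)F(t)\frac{dU}U=w_0w_1\int\omega(t)F(t)\,dt. \tag{6}$$

We use $F=\mathbf 1[\Phi\le n^c]$ for $c\in\{26,27\}$, and $F=\Phi\mathbf 1[\Phi\le n^{27}]$. In each case $wF$ has total variation $n^{O(1)}$ as a function of $U$, independently of $P$. For $P$ a large enough polynomial, using the actual discrete $U$ changes the expectations by at most $n^{-3}$ in total.

Let $Z_I^c$ be the weight of the $c$-light candidates. By (6) and Markov's inequality,

$$|\mathbb EZ_I^c-Z_{I_0}Z_{I_1}|\le c_1n^{-26}(Y_{I_0}Z_{I_1}+Z_{I_0}Y_{I_1})+n^{-3}\le2n^{-3}.$$

Pairwise independence and (4) give $\operatorname{Var}Z_I^c\le2n^{-6}$. By Chebyshev's inequality, with probability $1-O(1/n)$ all these quantities are within $n^{-2}/2$ of the corresponding $Z_{I_0}Z_{I_1}$.

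By (6) again, the sum of $w\Phi$ over all $27$-light candidates of height $h$ has expectation at most $3\cdot16^hn$. It is at most $8\cdot16^hn$ with probability at least $5/8$. Since $Z_I^{26}\le Z_I\le Z_I^{27}$, some seed satisfies both bounds in (5) with a factor of two to spare. The algorithm searches all $P^3$ seeds, checking injectivity and (5).

At the root, $Y_I/Z_I\le18n^5$, so some listed vector has load at most $18n^5\le n^6/2$. Every numerical test has slack, including list membership. Polynomially many bits of precision therefore suffice. ∎

**Lemma 6:** Short vectors have an explicit $(k,\kappa)$-scheme with $\tilde O(k+\kappa)$-bit messages and deterministic polynomial-time encoding and decoding.

**Proof:** It suffices to obtain error $\Delta$, since we can first multiply both vectors and $\kappa$ by $\lceil\Delta\rceil$.

The sender applies Lemma 5 and takes the $6$-light root vector $v$. Label each inner node $I$ by $f(v_I)$ and each leaf $i$ by $v_i/\delta$. Put $s=k+\lceil\kappa/\gamma\rceil$. The message contains the seeds, the root label, and the $2s$-syndrome of the labels at each lower height.

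The receiver builds lists $\mathcal B_I$ upward, using $y$ and the same seeds. From the grid points at a leaf, or the pairs at an inner node, it keeps all $12$-light vectors and only $13$-light vectors. It empties any list that exceeds size $N_0$.

Call $I$ *close* if $\|x_I-y_I\|_1\le\gamma$. Descendants of close nodes are close, and at most $s$ nodes of each height are not close. Applying Lemma 4 in both directions shows, by induction, that every close node satisfies

$$v_I\in\mathcal B_I\subseteq\mathcal A_I,$$

and that its list is never emptied.

The receiver now proceeds downward. Suppose it knows all labels at a height $h\ge1$. On each node it selects a listed vector with the given label, if there is one, and uses it to guess the labels of the two children. Otherwise it guesses zeros. On close nodes the guesses are right, because $f$ is injective on $\mathcal A_I$. At most $2s$ guesses are wrong, and the syndrome corrects them. The leaf labels give $v$. ∎

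Lemma 6 and (1) prove the following.

**Theorem 7:** Let $M\le n^{O(1)}$ and $0\le k\le n$. There is an explicit deterministic polynomial-time one-way protocol, using $\tilde O(k+1/\epsilon)$ bits, whose output satisfies $\|z'-z\|_\infty\le\epsilon\|z_{tail(k)}\|_1$ for every pair of databases.

**Corollary 8:** In the same setting, for $k\ge1$ and $p\ge1$, a message of $\tilde O(k^{1/p}n^{1-1/p}/\epsilon)$ bits suffices to find a $k$-sparse $z''$ with $\|z''-z\|_p\le(1+\epsilon)\|z_{tail(k)}\|_p$.

**Proof:** Use Theorem 7 with accuracy $\epsilon/(3k^{1/p}n^{1-1/p})$, or send $x$ if this is below $1/n$. By Hölder's inequality, the coordinate error is at most $\eta=\epsilon\|z_{tail(k)}\|_p/(3k^{1/p})$. Keep the $k$ largest estimates. Each wrongly omitted entry exceeds a wrongly retained one by at most $2\eta$ in magnitude. The total error is thus at most $\|z_{tail(k)}\|_p+3k^{1/p}\eta$. ∎

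For comparison, linear sketches for all real inputs need $\Omega(k/\epsilon^2)$ rows when $p=1$ and $k/\epsilon^2<(n-1)/2$ [17]. They need $\Omega(n)$ rows when $p=2$ [3].

### V. Implementation with a Centralized Server

A centralized server has no database to use as side information. We therefore pass to auxiliary vectors for which $S^1$ can supply the side information concisely. This works for at least one of a small collection of shifts. Server $S^1$ sends a long message for one such shift, and $S^2$ sends a short message for every shift.

Define $\pi:\mathbb R\to[0,1]^{16}$ by

$$\pi(t)_c=\max\{0,\,1-\operatorname{dist}(t,c+16\mathbb Z)\},\qquad c=-7,\dots,8,$$

and apply it to vectors coordinatewise. It has period $16$ and satisfies $\|\pi(t)-\pi(t')\|_1\le2|t-t'|$. Some entry of $\pi(t)$ is at least $1/2$. A positive entry $c$ places $t$ within $1$ of $c$ modulo $16$.

**Lemma 9:** From a short vector $p'$ one can compute an integer vector $v$ with $\|v-p'\|_\infty<1$, and a message of $\tilde O(\kappa)$ bits, with the following property. For any short integer vector $p$, the difference $v-p$ can be computed from the message, the $4\kappa$-syndrome of $p$, and any rational $d$ with $\|p+d-p'\|_1\le\kappa$. Both computations take polynomial time.

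**Proof:** Encode $10\pi(16p')$ by Lemma 6, with parameters $(0,320\kappa)$. The receiver can decode using $10\pi(16d)=10\pi(16(p+d))$. Both parties now hold the same approximation to $\pi(16p')$, with error at most $1/10$.

For each $j$, let $c_j$ index the largest of its sixteen entries, breaking ties by a fixed rule. Then $p'_j-c_j/16$ is within $1/16$ of an integer $v_j$, and $|v_j-p'_j|\le9/16$. Append the $4\kappa$-syndrome of $v$ to the message.

Rounding $d_j-c_j/16$ gives $v_j-p_j$ whenever $|p_j+d_j-p'_j|\le1/4$. There are at most $4\kappa$ other coordinates, and the difference of the two syndromes corrects them. ∎

**Lemma 10:** Let $N=16n$, $D\le n^{O(1)}$ and $K_0\ge1$. Consider vectors $x,y\in[0,1]^N$ whose entries are multiples of $1/D$. There are public data, sampleable in polynomial time, for which the following holds with probability at least $1-1/n$. For every such pair with $\|x-y\|_1\le K_0$, simultaneous messages of $\tilde O(K_0^{8/5})$ bits determine $x-y$ within $1/10$ in each coordinate. Given the public data, the protocol is deterministic and runs in polynomial time.

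**Proof:** Write $L=\lceil\log_2n\rceil$, let $T$ be a sufficiently large constant integer multiple of $L$, and multiply both vectors by $B=50T$. In this proof $z$ denotes the scaled difference, and error $5T$ suffices. Put $K=\max\{BK_0,L^6\}$, so that $\|z\|_1\le K$ and $\|z\|_2^2\le BK$.

Choose a perfect square $m=\Theta(K^2L)$, with a sufficiently large constant, and set

$$\tau=1/\lceil K^{2/5}\rceil,\qquad a=\lceil\tau m\rceil=\tilde O(K^{8/5}).$$

If $a\ge N/4$, the servers send their vectors. Assume otherwise.

*Matrices.* Let $A\in\{\pm m^{-1/2}\}^{m\times N}$ be random. With probability $1-O(n^{-2})$:

- (a) distinct columns have inner product at most $1/K$ in magnitude;
- (b) every $j\times h$ submatrix has operator norm $O(\sqrt{(j+h)L/m})$.

Both follow by union bounds. For (a), use Hoeffding's inequality. For (b), use the fact that a random $j\times h$ sign matrix has norm $O(\sqrt j+\sqrt h+t)$ except with probability $2e^{-t^2}$ [19, Theorem 4.4.5].

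Let $J$ be a nonempty set of rows and let $\|s\|_1\le2K$. Split $s$ into blocks of $|J|$ entries in decreasing order of magnitude. Their $\ell_2$ norms sum to at most $\|s\|_2+\|s\|_1/\sqrt{|J|}$. Hence (b) gives

$$\|(As)_J\|_2=O\big(\sqrt{|J|L/m}\,\|s\|_2+1\big). \tag{7}$$

Take also a random sign matrix $A'$ with $O(aL)$ rows. With probability $1-O(n^{-2})$, every $s\in\ker A'$ satisfies $\|s\|_2=O(\|s\|_1/\sqrt a)$ [2]. The servers send $A'x$ and $A'y$. By linear programming, the centralized server finds $\hat z$ with $A'\hat z=A'z$ and $\|\hat z\|_1\le K$. Thus

$$\|z-\hat z\|_1\le2K,\qquad\|z-\hat z\|_2=O(\tau^{-1/2}). \tag{8}$$

*Shifts.* Put $G=2D\sqrt m$. A random shift $\theta\in\mathbb R^m$ has independent coordinates, uniform on $\{(c+\frac12)/G:0\le c<G\}$. Define

$$u=Ax+\theta,\qquad p=\operatorname{round}(u),\qquad q=A^T(u-p),$$

$$J=\{j:\operatorname{dist}(u_j,\mathbb Z+\tfrac12)\le2\tau\},\qquad H=\{i:|q_i|>T\}.$$

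Call the shift *good for $x$* if $|J|\le20a$ and $|H|<a$.

The coordinates of $u-p$ are independent, symmetric and bounded by $1/2$. Since $\mathbb E|J|\le5a$, the first condition fails with probability at most $e^{-a}$. If the second fails, then $\langle As,u-p\rangle\ge Ta$ for some $s\in\{0,\pm1\}^N$ with $a$ nonzero entries. By (b), $\|As\|_2^2=O(aL)$. Hoeffding's inequality bounds this failure probability by $(2N)^ae^{-\Omega(T^2a/L)}\le e^{-a}$.

Goodness depends on $x$ only through $Ax$ modulo $\mathbb Z^m$, which takes at most $G^m$ values. Publish $O(m\log G/a)=\tilde O(1/\tau)$ independent shifts. With probability $1-O(n^{-2})$, every $x$ has a good one.

*Messages.* Let $\psi(t)$ be the nearest integer to $t$ when $\operatorname{dist}(t,\mathbb Z+\frac12)\ge\tau$, and interpolate linearly elsewhere. It is $\tau^{-1}$-Lipschitz, commutes with integer translations, and satisfies $|\psi(t)-t|\le1/2$. Let $\phi(t)=\operatorname{sign}(t)(|t|-2T)_+$. Set $\kappa=\lceil K^{6/5}L^C\rceil$ for a sufficiently large constant $C$.

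Server $S^1$ chooses a good shift. It sends the index of the shift, $J$, $(u-p)_J$, $H$, $q_H$, and the $4\kappa$-syndrome of $p$.

For every shift, $S^2$ computes $u'=Ay+\theta$ and applies Lemma 9 to $p'=\psi(u')$, obtaining $v$ and a message. It sends this message. It also computes $q'=A^T(u'-v)$ and sends the encoding of $\phi(q')$ from Lemma 6, with parameters $(0,\kappa)$.

All encoded vectors are short. The total length is $\tilde O(a+\kappa/\tau)=\tilde O(K^{8/5})$. The centralized server uses only the shift chosen by $S^1$.

*Recovering $v-p$.* Let $W=\{j:|(Az)_j|>\tau\}$. By (7),

$$\tau\sqrt{|W|}\le\|(Az)_W\|_2=O\big(\sqrt{|W|B/K}+1\big).$$

Since $K\ge L^6$, we have $\sqrt{B/K}=o(\tau)$. Therefore $|W|=O(\tau^{-2})$ and $\|(Az)_W\|_2=O(1)$.

The centralized server sets $d_j=\psi((u-p-A\hat z)_j)$ on $J$ and $d_j=0$ elsewhere. Outside $J$ we have $p_j=\psi(u_j)$. Outside $J\cup W$ we also have $p'_j=p_j$. By (7) and (8),

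$$\|p+d-p'\|_1\le\tau^{-1}\Big(\sqrt{|J|}\,\|(A(z-\hat z))_J\|_2+\|(Az)_W\|_1\Big)=\tilde O(\sqrt a/\tau+\tau^{-2}).$$

This is $\tilde O(K^{6/5})$, so Lemma 9 yields $\eta=v-p$. Because $|v_j-p'_j|<1$, the vector $\eta$ vanishes outside $J\cup W$. Moreover $|\eta_j|\le2+|(Az)_j|$. Thus $\eta$ has $O(a)$ nonzero entries and $\|\eta\|_2^2=O(a)$.

*Approximating $\phi(q')$.* The definitions give

$$q'=q-A^TAz-A^T\eta. \tag{9}$$

As side information for $\phi(q')$, use $\phi(q-A^TA\hat z-A^T\eta)$ on $H$ and zero elsewhere. By (b), (7) and (8), its $\ell_1$ error on $H$ is at most

$$\sqrt a\,\|(A^TA(z-\hat z))_H\|_2=\tilde O(\sqrt{a/\tau})=\tilde O(K).$$

Outside $H$, we have $|\phi(q'_i)|\le(|q'_i-q_i|-T)_+$. Let $H'$ be any set of at most $a$ columns. Apply (b) to all rows for the term $Az$ in (9), and only to the rows $J\cup W$ for the term $\eta$. This gives

$$\|(q'-q)_{H'}\|_2^2=O\big(L\|Az\|_2^2+\tau L\|\eta\|_2^2\big)=O(L^3K+\tau La).$$

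The right side is $\tilde O(K^{6/5})$, and is less than $a$ because $K\ge L^6$. Hence fewer than $a$ indices have $|q'_i-q_i|>T$. Taking $H'$ to be these indices bounds the $\ell_1$ error outside $H$ by $\tilde O(K^{6/5})$. The total error is at most $\kappa$, so Lemma 6 yields $\phi(q')$ within $1$.

*Output.* The centralized server now knows $q'$ within $2T+1$, $q$ within $T$, and $\eta$ exactly. Equation (9) gives $A^TAz$ within $3T+1$. By (a), $\|A^TAz-z\|_\infty\le1$, as in [20, Lemma 1]. The final error is at most $3T+2\le5T$. ∎

**Theorem 11:** Let $M\le n^{O(1)}$ and $k=\lfloor1/\epsilon\rfloor$. There is a deterministic simultaneous protocol, using $\tilde O(\epsilon^{-8/5})$ bits, whose output satisfies $\|z'-z\|_\infty\le\epsilon\|z_{tail(k)}\|_1$ for every pair of databases. It runs in polynomial time given fixed public data. Data valid for all inputs can be sampled in polynomial time with probability at least $1-1/n$.

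**Proof:** At each scale $r$, apply Lemma 10 to $\pi(x/r)$ and $\pi(y/r)$, with $D=r_0$ and $K_0=82/\epsilon$. The same public data serve all scales. Each of the $k$ largest entries of $z$ contributes at most $2$ to the $\ell_1$ distance between these vectors. The hypothesis therefore holds whenever $r\ge\epsilon\|z_{tail(k)}\|_1/40$.

For each $i$, inspect the estimate of $\pi(x_i/r)-\pi(y_i/r)$. If it has an entry $c$ above $1/4$ and an entry $c'$ below $-1/4$, set $\zeta_i=c-c'$. In this case $x_i/r$ and $y_i/r$ are within $1$ of $c$ and $c'$ modulo $16$.

Otherwise set $\zeta_i=0$. In this case the supports of $\pi(x_i/r)$ and $\pi(y_i/r)$ must intersect, so $z_i/r$ is within $2$ of $16\mathbb Z$. The reading is correct in both cases, and Lemma 1 completes the proof. ∎

### VI. Lower Bounds

The known bound for linear sketches counts rows and allows real inputs. For a direct comparison, we adapt the argument of Gluskin and Ganguly to bits and bounded databases.

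**Lemma 12:** Let $M\ge3n^2$. Suppose the summary of $x$ in a deterministic point query protocol, in either model, is its image under a homomorphism from $\mathbb Z^n$ to an abelian group. If it takes at most $2^b$ values on databases, for an integer $b\ge1$, then $b\ge\min\{n/2,\ \epsilon^{-2}/22\}$.

**Proof:** Assume $2b\le n$ and use only the first $2b$ coordinates. By the pigeonhole principle, any $b+1$ of them support a nonzero kernel vector with entries in $\{0,\pm1\}$. The real span of these vectors therefore has dimension at least $b$. Its orthogonal projection has a diagonal entry at least $1/2$. The corresponding column $s$ satisfies $\|s\|_\infty\ge1/2$ and $\|s\|_2\le1$.

Express $8b^2s$ in a basis of these kernel vectors and round the coefficients. Each coordinate changes by at most $b$. This gives a kernel vector $z$ with

$$3b^2\le\|z\|_\infty\le9b^2\le M,\qquad\|z\|_1\le14b^{5/2}.$$

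Its positive and negative parts are databases with the same summary. Inequality (2) gives $3\le14\epsilon\sqrt b$. ∎

**Theorem 13:** Let $4n^2\le M\le n^{O(1)}$ and $1\le p\le\infty$. Suppose $S^2$ must output $z'$ with $\|z'-z\|_\infty\le\epsilon\|z\|_p$. With one message or with unrestricted interaction, the deterministic communication complexity is

$$\tilde\Theta\big(\min\{n,\ n^{1-1/p}/\epsilon\}\big).$$

**Proof:** For the upper bound, use Theorem 7 with accuracy $\epsilon n^{1/p-1}$, or send $x$.

For the lower bound, take a $b$-bit protocol and put $V=(M+1)^n$. Some set $X$ of at least $2^{-b}V$ databases produces a common transcript on the inputs $(x,x)$. For $x,y\in X$, the rectangle property shows that $S^2$ cannot distinguish $(x,y)$ from $(y,y)$. It outputs $0$, so

$$\|x-y\|_\infty\le\epsilon\|x-y\|_p\qquad(x,y\in X). \tag{10}$$

Define $\|s\|=\max\{\|s\|_\infty,\epsilon\|s\|_p\}$. Every sign vector has norm $R=\max\{1,\epsilon n^{1/p}\}\le n$. Let $d(u)$ be the distance from $u\in\mathbb R^n$ to $X$ in this norm. Testing its gradient against sign vectors gives $\|\nabla d\|_1\le R$ almost everywhere. Set

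$$\lambda=(b+2)/R,\qquad F=(e^{-\lambda d}-e^{-2\lambda R})_+.$$

The unit cubes centered on $X$ have $d\le R$, so

$$\int F\ge2^{-b}V(e^{b+2}-1)e^{-2\lambda R}\ge6Ve^{-2\lambda R}.$$

The set $\{F>0\}$ has volume at most $(M+4R)^n\le eV$. Consequently,

$$\int\|\nabla F\|_1\le\lambda R\int_{F>0}e^{-\lambda d}\le2(b+2)\int F. \tag{11}$$

No two points of $\{F>0\}$ differ by $10Re_i$. Otherwise some $x,y\in X$ would satisfy $x-y=10Re_i+s$ with $\|s\|<4R$. Then $\|x-y\|_\infty>6R>\epsilon\|x-y\|_p$, contradicting (10). Thus, for every $i$,

$$2\int F=\int|F(u+10Re_i)-F(u)|\,du\le10R\int|\partial_iF|.$$

Summing over $i$ and using (11) gives $b\ge n/(10R)-2$. Since also $b\ge1$, we obtain $b=\Omega(n/R)$. ∎

### VII. Scope of the Results

These summaries are computed from a whole database. They support neither merging nor streaming updates, so they do not conflict with [9]. The polynomial running times and polylogarithmic factors are large and have not been optimized. In the simultaneous model, the optimal exponent of $1/\epsilon$ lies between $1$ and $8/5$ and is not determined here. No improvement is claimed for signed sums of three or more databases.

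## References Cited

[1] K. Adiprasito, S. Avvakumov, R. Karasev, "A subexponential size triangulation of $\mathbb RP^n$," arXiv:2009.02703.

[2] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin, "A simple proof of the restricted isometry property for random matrices," Constr. Approx. 28 (2008).

[3] A. Cohen, W. Dahmen, R. DeVore, "Compressed sensing and best $k$-term approximation," J. Amer. Math. Soc. 22 (2009).

[4] G. Cormode, S. Muthukrishnan, "An improved data stream summary: the count-min sketch and its applications," J. Algorithms 55 (2005).

[5] P. Davies et al., "New bounds for distributed mean estimation and variance reduction," arXiv:2002.09268.

[6] N. Duffield, C. Lund, M. Thorup, "Priority sampling for estimation of arbitrary subset sums," J. ACM 54 (2007).

[7] O. Dunkelman et al., "Error resilient space partitioning," arXiv:2008.03675.

[8] P. Erdős, C. A. Rogers, "Covering space with convex bodies," Acta Arith. 7 (1962).

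[9] S. Ganguly, "Lower bounds on frequency estimation of data streams," CSR 2008.

[10] U. Irmak, S. Mihaylov, T. Suel, "Improved single-round protocols for remote file synchronization," INFOCOM 2005.

[11] J. Kallaugher, E. Price, "Separations and equivalences between turnstile streaming and linear sketching," arXiv:1905.02358.

[12] A. Kamath, E. Price, D. P. Woodruff, "A simple proof of a new set disjointness with applications to data streams," arXiv:2105.11338.

[13] G. Kindler, R. O'Donnell, A. Rao, A. Wigderson, "Spherical cubes and rounding in high dimensions," FOCS 2008.

[14] Y. Li, V. Nakos, "Deterministic heavy hitters with sublinear query time," arXiv:1712.01971.

[15] F. Lindsten et al., "Divide-and-conquer with sequential Monte Carlo," J. Comput. Graph. Statist. 26 (2017).

[16] J. Misra, D. Gries, "Finding repeated elements," Sci. Comput. Program. 2 (1982).

[17] J. Nelson, H. L. Nguyen, D. P. Woodruff, "On deterministic sketching and streaming for sparse recovery and norm estimation," arXiv:1206.5725.

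[18] J. Vander Woude et al., "Geometry of rounding," arXiv:2211.02694.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[20] D. P. Woodruff, "Fast distributed database frequency summarization," U.S. Patent 9,218,389 (2015).

[21] A. Wyner, J. Ziv, "The rate-distortion function for source coding with side information at the decoder," IEEE Trans. Inform. Theory 22 (1976).
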